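# GENERALIZED CROSS-VALIDATION AS A METHOD FOR CHOOSING THE RIDGE PARAMETER UNDER AN ARBITRARY RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

Let $\hat\beta(\lambda)$ be the ridge estimate computed from $n$ independent, identically distributed cases with any number of predictors, finite or infinite. Let $\hat\lambda$ minimize the generalized cross-validation (GCV) function $V(\lambda)$ over $0\le\lambda\le\infty$. We assume that the errors have a common variance $\sigma^2$, a bounded density and a bounded sixth moment. We assume nothing about the distribution of the predictors or the form of the regression function. Let $L(\lambda)$ be the mean square error at a new case, with the square capped at $\sigma^2$. We prove that, with probability at least $1-\delta$,

$$L(\hat\lambda)\le C\Big[\inf_\lambda\big(EV(\lambda)-\sigma^2\big)+\frac{\sigma^2}{\delta^2n}\Big],$$

where $E$ averages over the errors and $C$ depends only on the two bounds on the standardized errors. The infimum may be replaced by the least risk that a ridge estimate attains at the design points. The bound holds even when GCV interpolates the data and is inconsistent at those points. Examples show that the assumption of a common variance cannot be dropped, that the order $\delta^{-2}$ is sharp, and that the infimum cannot be replaced by $\min_\lambda L(\lambda)$.

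## 1. Introduction

Suppose that we observe $(x_i,y_i)$, where

$$y_i=g_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

and the triples $(x_i,g_i,\varepsilon_i)$ are independent and identically distributed. The predictor vector $x_i$ lies in $\mathbb R^p$ or in $\ell^2$; the latter covers kernel ridge regression. The mean $g_i$ may be $x_i^T\beta$, but the law of $(x_i,g_i)$ is arbitrary and may change with $n$. Our one further assumption, in force throughout, concerns the errors.

**Assumption A.** Given $(x_i,g_i)$, the variable $\varepsilon_i/\sigma$ has mean 0, variance 1, sixth moment at most $B$, and a density bounded by $B$. The constant $\sigma>0$ is unknown.

Let $X$ have rows $x_i^T$ and put $K=XX^T$. The ridge estimate and its hat matrix are

$$\hat\beta(\lambda)=X^T(K+n\lambda I)^{-1}y,\qquad A(\lambda)=K(K+n\lambda I)^{-1}. \tag{1.2}$$

Golub, Heath and Wahba [9] proposed to take for $\lambda$ a minimizer $\hat\lambda$ of

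$$V(\lambda)=\tfrac1n\|(I-A(\lambda))y\|^2\Big/\big[\tfrac1n\operatorname{Tr}(I-A(\lambda))\big]^2 . \tag{1.3}$$

Both $\hat\beta$ and $V$ extend continuously to $[0,\infty]$, and we minimize over this whole range.

Since no estimate of $\sigma^2$ is needed, they recommended the method for certain problems with $p\ge n$. Which problems are these? Their criterion was the error at the design points,

$$T(\lambda)=\tfrac1n\|X\hat\beta(\lambda)-g\|^2,$$

and their example with $p>n$ assumes that the eigenvalues of $K$ decay like a power. Li [13] proved that $T(\hat\lambda)/\min T\to1$ under conditions which force the eigenvalues to be spread out, and showed that some such condition is needed. See [6,11] for related finite sample bounds.

Recent work concerns the error at a new case, and proceeds by showing that $V$ estimates it consistently. This has been done for random matrix models with $p$ comparable to $n$ [10,18,20,21], and under a local random matrix law by Wei, Hu and Steinhardt [24]. The most general result of this kind that we know is due to Misiakiewicz and Saeed [14]. They allow $p=\infty$, but require concentration of the leading eigenfunctions and of the remaining part of $K$. Their error bound is at least of order $\sigma^2n^{-1/2}$. This line of argument cannot reach arbitrary designs, because $V$ is then not consistent (Example 4). Guarantees that make little or no use of the design distribution are known for hold-out validation [8] and for truncated least squares [17]. We know of none for GCV.

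We shall show that one of the two inequalities between $V$ and the error survives, up to a constant, for every design distribution. It is the one needed for choosing $\lambda$. Let $(x_0,g_0)$ be a new, independent case, and put

$$L(\lambda)=\mathbb E_0\min\{\sigma^2,\ (x_0^T\hat\beta(\lambda)-g_0)^2\}, \tag{1.4}$$

where $\mathbb E_0$ averages over the new case only. Some cap is unavoidable, since $x_0$ need have no moments. We prove that, with high probability and simultaneously for all $\lambda$, $L(\lambda)$ is at most a constant times the larger of $V(\lambda)-\frac1n\|\varepsilon\|^2$ and a term of order $\sigma^2/n$.

It follows that if any ridge estimate has small risk at the design points, then the GCV estimate has a capped error of at most the same order, plus $O(\sigma^2/n)$, at a new case. No condition on $p$, on the eigenvalues, or on the tails of the predictors enters. The corresponding statement for $T(\hat\lambda)$ is false by a factor of order $n$ (Example 3).

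Our constant is not 1, and the bounds are informative only when the attainable risk is small compared with $\sigma^2$. When the two are comparable, the random matrix results say more for the designs that they cover.

Section 2 relates $V$ to Allen's PRESS and explains why the inequality should be true. Section 3 shows that a small value of $V$ forces $K$ to be close to a multiple of the identity plus a matrix of low rank. Section 4 shows that this structure extends to cases not yet seen, and controls the error there. The theorems are in Section 5. Section 6 treats subsets and kernels, and Section 7 contains the counterexamples.

We write $E$ for expectation over the errors, given all the $(x_i,g_i)$, and $\mathbb E$ for overall expectation. The letters $C,c$ denote positive constants that depend only on $B$ and may change from line to line. The Frobenius norm is $\|\cdot\|_F$.

## 2. The GCV Function as a Weighted Version of Allen's PRESS

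For $0<\lambda<\infty$ define

$$\tau=\big[\tfrac1n\operatorname{Tr}(K+n\lambda I)^{-1}\big]^{-1},\qquad M=\tau(K+n\lambda I)^{-1},\qquad r=My .$$

Thus $M$ is $I-A$ rescaled to have trace $n$, and $V=\frac1n\|r\|^2$. Hence

$$R(\lambda):=EV(\lambda)-\sigma^2=\tfrac1n\big(\|Mg\|^2+\sigma^2\|M-I\|_F^2\big). \tag{2.1}$$

We put $R^*=\inf_{\lambda>0}R(\lambda)$.

For $u\ge0$ and real $v$, minimizing over $v$ gives

$$v^2u+\sigma^2(v-1)^2\ \ge\ \frac{\sigma^2u}{\sigma^2+u}\ \ge\ \tfrac12\min\{\sigma^2,u\}. \tag{2.2}$$

Since $\operatorname{Tr}(M-I)=0$, every multiple $Q=vM$ therefore satisfies

$$\tfrac1n\big(\|Qg\|^2+\sigma^2\|Q-I\|_F^2\big)=v^2R+\sigma^2(v-1)^2\ge\tfrac12\min\{\sigma^2,R\}. \tag{2.3}$$

For $Q=I-A$ the left side is $ET(\lambda)$, and the equality is a rearrangement of Theorem 1 of [9]. In particular,

$$\min\{\sigma^2,R^*\}\le2\inf_\lambda ET(\lambda). \tag{2.4}$$

Now let $\beta^{(i)}$ be the ridge estimate with case $i$ omitted and the same penalty $n\lambda$. Allen's PRESS [2] is the average of the squares of the residuals $y_i-x_i^T\beta^{(i)}$. The deletion formula gives $r_i=v_i(y_i-x_i^T\beta^{(i)})$, where the weights $v_i=M_{ii}$ have average 1. With $u_i=E(x_i^T\beta^{(i)}-g_i)^2$, we obtain

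$$R(\lambda)=\frac1n\sum_i v_i^2u_i+\frac{\sigma^2}n\sum_i(v_i-1)^2\ \ge\ \frac1{2n}\sum_i\min\{\sigma^2,u_i\}. \tag{2.5}$$

So GCV can conceal a badly predicted case by giving it a small weight, but it pays about $\sigma^2$ for doing so. This is the reason for the cap in (1.4).

Inequality (2.5) concerns expectations at a fixed $\lambda$. To treat a data-dependent $\lambda$, at which the fit may be very unstable, we use a different identity. With $\kappa=\tau-n\lambda$,

$$\hat\beta(\lambda)=X^Tr/\tau,\qquad (K-\kappa I)r/\tau-g=\varepsilon-r. \tag{2.6}$$

The vector $(K-\kappa I)r/\tau=y-r$ is the linear estimate with trace zero that Li [12,13] associated with GCV. It may be far from $X\hat\beta(\lambda)=Kr/\tau$. But the two differ only through the diagonal of $K$, and the prediction at a new case involves no diagonal entry.

## 3. What a Small Value of $V$ Implies About the Sample

In this section and the next we scale so that $\sigma=1$. Here $X$ and $g$ are fixed. We use three known inequalities.

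* (Whittle [25].) For a vector $b$ and a symmetric matrix $Q$, the $L^3$ norms of $b^T\varepsilon$ and $\varepsilon^TQ\varepsilon-\operatorname{Tr}Q$ are at most $C\|b\|$ and $C\|Q\|_F$.
* (Móricz [15].) If $E|\sum_{j=k}^lY_j|^3\le(\sum_{j=k}^lb_j^2)^{3/2}$ for all $k\le l$, then $E\max_l|\sum_{j\le l}Y_j|^3\le C\|b\|^3$.
* (Rudelson and Vershynin [19].) The orthogonal projection of $\varepsilon$ on any subspace of dimension $k$ has a density bounded by $C^k$.

Let $d_1\le\dots\le d_n$ be the eigenvalues of $K$. Let $z,\theta,\xi$ be the coordinates of $y,g,\varepsilon$ in a corresponding orthonormal basis. The eigenvalues $m_j=\tau/(d_j+n\lambda)$ of $M$ are nonincreasing in $j$ and sum to $n$. Products and powers of vectors are taken coordinatewise.

The first lemma is a version of Kneip's inequality for ordered smoothers [11].

**Lemma 1.** Let $\zeta$ be $\xi$ or $\xi^2-1$. Let $w(t)$ be nonrandom vectors, each coordinate of which is a monotone function of a real parameter $t$. For $\eta,D>0$, with probability at least $1-C/(\eta^2D)$,

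$$|w(t)^T\zeta|\le\eta\,(\|w(t)\|^2+D)\quad\text{for all }t .$$

*Proof.* Both sides are continuous in $w(t)$, so it suffices to treat an arbitrary finite set of values of $t$. Fix $k\ge0$. Let $t_-$ and $t_+$ be the smallest and largest $t$ with $\|w(t)\|^2\le2^kD$, if there are any, and put $b=w(t_+)-w(t_-)$. By monotonicity there are auxiliary random variables $\Theta_j$, independent of $\varepsilon$, such that

$$w_j(t)=w_j(t_-)+b_j\Pr(\Theta_j\le t),\qquad t_-\le t\le t_+ .$$

For fixed $\Theta$, the sums $\sum_jb_j\zeta_j1\{\Theta_j\le t\}$ are partial sums of the $b_j\zeta_j$ in one fixed order. By the inequalities of Whittle and Móricz, their largest absolute value has $L^3$ norm at most $C\|b\|$. Averaging over $\Theta$, we find that

$$S_k=\max\{|w(t)^T\zeta|:\ \|w(t)\|^2\le2^kD\}$$

satisfies $ES_k^2\le C2^kD$. If the asserted inequality fails, then $S_k>\eta2^{k-1}D$ for some $k\ge0$. Apply Chebyshev's inequality and sum over $k$. ∎

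**Proposition 1.** Let $1\le D\le cn$. With probability at least $1-C/\sqrt D$, every $\lambda>0$ for which $\|r\|^2\le\|\varepsilon\|^2+D$ satisfies

$$\|r-\varepsilon\|^2\le CD,\qquad \sum_j\min\{1,(m_j-1)^2\}\le CD .$$

*Proof. Step 1: the large eigenvalues of $M$.* A ball of radius $\sqrt{k\omega}$ in $\mathbb R^k$ has volume at most $(2\pi e\omega)^{k/2}$. By the density bound there is a constant $\gamma\in(0,1]$ such that

$$\Pr\Big(\sum_{j\le k}z_j^2\le k\omega\Big)\le\Big(\frac{\omega}{4\gamma}\Big)^{k/2}\quad\text{for all }k,\omega .$$

Take $\omega_k=\gamma\min\{1,k^2/D\}$. These probabilities sum to at most $\sum_k2^{-k}k/\sqrt D=2/\sqrt D$. We may thus assume that $\sum_{j\le k}z_j^2\ge k\omega_k\ge\sum_{j\le k}\omega_j$ for all $k$.

For any $\lambda$ and any level $a\ge2/\gamma$, put

$$m_j'=\min\{m_j,a\},\qquad m_j''=m_j-m_j',\qquad W=\sum_j(m_j^2-m_j'^2)z_j^2 .$$

The numbers $m_j^2-m_j'^2=m_j''(m_j''+2a)$ are nonnegative and nonincreasing. Summation by parts gives

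$$W\ge\sum_j\omega_jm_j''(m_j''+2a).$$

The $j$th term is at least $4m_j''$ if $j\ge\sqrt D$, and at least $4m_j''-4/\omega_j$ otherwise. Hence $W\ge4\sum m_j''-CD$. Since $\sum m_j=n$, we also have $\|m'\|^2=n-2\sum m_j''+\|m'-1\|^2$. Therefore

$$\tfrac12W+\|m'\|^2\ge n+\|m'-1\|^2-CD,\qquad \|r\|^2=W+\|m'z\|^2 . \tag{3.1}$$

*Step 2: the median eigenvalue.* Put $a_0=4/\gamma$ and $\eta_0=1/(64a_0^2)$. Apply Lemma 1, with $k$ as parameter, to $(\theta_j1\{j\le k\})_j$ with $\zeta=\xi$ and $\eta=\frac12$, and to $(1\{j\le k\})_j$ with $\zeta=\xi^2-1$ and $\eta=\eta_0$. With probability at least $1-C/D$,

$$\|\varepsilon\|^2\le(1+2\eta_0)n,\qquad \sum_{j\le k}z_j^2\ge k-2\eta_0n-D\quad\text{for all }k.$$

Take $a=a_0$. Summation by parts gives $\|m'z\|^2\ge\|m'\|^2-a_0^2(2\eta_0n+D)$. If $\|r\|^2\le\|\varepsilon\|^2+D$, then (3.1) yields

$$\|m'-1\|^2\le n/16+CD\le n/8,$$

provided $c$ is small. Let $h=\lceil n/2\rceil$. At any level $a$ the sequence $m'$ is monotone, and so

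$$n(m_h'-1)^2\le2\|m'-1\|^2 . \tag{3.2}$$

We conclude that $\frac12\le m_h\le\frac32$.

*Step 3: the remaining terms.* Put

$$\pi_j(\lambda)=\min\Big\{a_0,\ \frac{d_h+n\lambda}{d_j+n\lambda}\Big\}.$$

Each $\pi_j$ is monotone in $\lambda$ and stays on one side of 1. Thus Lemma 1 applies to the family $\pi^2\theta$ with $\zeta=\xi$. It also applies to $\pi^2-1$, to $(\pi-1)^2$ and to the constant vectors, with $\zeta=\xi^2-1$. We assume its conclusion for these four families, with a small constant $\eta$.

For $\lambda$ as in the statement, now take $a=m_ha_0\ge2/\gamma$, so that $m'=m_h\pi$. Put

$$\Delta=\|m'\theta\|^2+\|m'-1\|^2 .$$

By (3.2), $n(m_h-1)^2\le2\Delta$. Also $m_h(\pi-1)=(m'-1)-(m_h-1)$ and $\pi_j\le a_0$. It follows that $\pi^2\theta$, $\pi-1$, $\pi^2-1$, $(\pi-1)^2$ and the constant vector $m_h^2-1$ all have squared norm at most $C\Delta$. Consequently

$$\begin{aligned}\Gamma&:=2\sum m_j'^2\theta_j\xi_j+\sum(m_j'^2-1)(\xi_j^2-1)\\&=2m_h^2\sum\pi_j^2\theta_j\xi_j+m_h^2\sum(\pi_j^2-1)(\xi_j^2-1)+(m_h^2-1)\sum(\xi_j^2-1)\end{aligned}$$

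satisfies $|\Gamma|\le C\eta(\Delta+D)\le\frac12\Delta+D$ for small $\eta$. In the same way $\|(\pi-1)\xi\|^2\le C(\Delta+D)$. By (3.1),

$$D\ge\|r\|^2-\|\varepsilon\|^2=W+\|m'\theta\|^2+\|m'\|^2-n+\Gamma\ge\tfrac12(W+\Delta)-CD .$$

So $W+\Delta\le CD$. This proves the second assertion, because $a\ge2$.

The coordinates of $r-\varepsilon$ are

$$(m_h-1)\xi+m_h(\pi-1)\xi+m'\theta+m''z,$$

and $\|m''z\|^2\le W$. Each of the four vectors therefore has squared norm at most $CD$. ∎

## 4. Passing from the Sample to a New Case

For a matrix $H$ with singular values $h_j$, define the effective rank

$$N_\tau(H)=\sum_j\frac{h_j^2}{h_j^2+\tau^2}.$$

It is nonincreasing in $\tau$, and $N_{\tau/2}\le4N_\tau$. By the Eckart–Young theorem,

$$\sum_j\min\{1,h_j^2/\tau^2\}=\min_G\big\{\operatorname{rank}G+\|H-G\|_F^2/\tau^2\big\}, \tag{4.1}$$

and this number lies between $N_\tau(H)$ and $2N_\tau(H)$. Adding the minimizers in (4.1) gives

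$$N_\tau(H\pm H')\le4N_\tau(H)+4N_\tau(H'),\qquad N_\tau(H)\le2\sum_{a,b}N_\tau(H_{ab}), \tag{4.2}$$

where the $H_{ab}$ are the blocks of any partition of $H$.

The effective rank is concentrated, whatever the law of the predictors.

**Lemma 2.** Deleting rows or columns does not increase $N_\tau$. If $K$ is the Gram matrix of any number of independent random vectors, and $\kappa\in\mathbb R$ and $\tau>0$ are fixed, then

$$\operatorname{Var}N_\tau(K-\kappa I)\le4\,\mathbb EN_\tau(K-\kappa I).$$

*Proof.* Scale so that $\tau=1$. Let $w^T$ be row $i$ of a matrix $G$, and put $S=I+G^TG-ww^T\succeq I$. By the Sherman–Morrison formula, deleting this row lowers $N_1(G)$ by the nonnegative amount

$$\frac{w^TS^{-2}w}{1+w^TS^{-1}w}\le\frac{w^TS^{-1}w}{1+w^TS^{-1}w}=\big[I-(I+GG^T)^{-1}\big]_{ii}.$$

The same holds for columns, by transposition.

Let $H=K-\kappa I$ and $\ell_i=[I-(I+H^2)^{-1}]_{ii}$. Then $0\le\ell_i\le1$ and $\sum\ell_i=N_1(H)$. Deleting row $i$ of $H$ costs at most $\ell_i$, and leaves a matrix $G$ with $G^TG\preceq H^2$. Deleting column $i$ of $G$ therefore costs at most $\ell_i$ again. What remains does not depend on the $i$th vector. The Efron–Stein inequality [5] bounds the variance by $\mathbb E\sum(2\ell_i)^2\le4\mathbb EN_1(H)$. ∎

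The next lemma deals with the part of low rank. The use of exchangeable leverages follows [17], and the pairing of a forward with a backward martingale is taken from [1]. Put $\psi(t)=\min\{1,t^2\}$.

**Lemma 3.** Let $\mathcal S$ be a random subspace of $\mathbb R^{4k}$, of dimension at most $q$, whose law is invariant under permutations of the coordinates. With probability at least $1-20/q$, every $v\in\mathcal S$ with $\sum_{i\le3k}v_i^2\le q$ satisfies $\sum_{i>3k}\psi(v_i)\le40q$.

*Proof.* We may take a fixed subspace and put its coordinates in uniformly random order. For $i>t$ let

$$h_t(i)=\sup\Big\{v_i^2:\ v\in\mathcal S,\ \sum_{j\le t}v_j^2\le1\Big\},\qquad\varphi_t(i)=\frac{h_t(i)}{1+h_t(i)},$$

with $\varphi_t(i)=1$ if $h_t(i)=\infty$. These are nonincreasing in $t$. We first bound $Z=\sum_{i>2k}\varphi_{2k}(i)$.

The number $\ell_t=\varphi_{t-1}(t)$ is the last diagonal entry of the orthogonal projection onto the restriction of $\mathcal S$ to the first $t$ coordinates. This projection has trace at most $q$. Put $\Lambda=\sum_{t=k+1}^{2k}\ell_t$.

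Reveal the order backwards. Given the positions after $t$, the mean of $\ell_t$ is at most $q/t$. Thus $\Lambda\le q+\Lambda_1$, where $\Lambda_1$ is a sum of martingale differences.

Now reveal the order forwards. Given the positions before $t$, the mean of $\ell_t$ is

$$\frac1{4k-t+1}\sum_{i\ge t}\varphi_{t-1}(i)\ge\frac Z{3k}.$$

Thus $\Lambda\ge Z/3+\Lambda_2$, where $\Lambda_2$ is another such sum. Both sums have variance at most $\sum\mathbb E\ell_t^2\le\mathbb E\Lambda\le q$. Hence $\Pr(Z>9q)\le2/q$.

Condition on the first $2k$ positions, and on the unordered pairs occupying positions $\{2k+i,3k+i\}$, $1\le i\le k$. This fixes $Z$, which we suppose to be at most $9q$. The orders within the pairs are independent fair signs. Let

$$Y=\sup\sum_{i\le k}\big[\psi(v_{3k+i})-\psi(v_{2k+i})\big],$$

where the supremum is over $v\in\mathcal S$ with $\sum_{j\le2k}v_j^2\le q$ and $\sum_{j>2k}\psi(v_j)\le40q$. These constraints do not involve the signs.

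At most $2Z$ indices $i>2k$ have $h_{2k}(i)>1$, and they contribute at most $2Z$ to $Y$. At each other index, $v_i$ is a linear functional of $(v_1,\dots,v_{2k})$ with squared norm $h_{2k}(i)$. These squared norms sum to at most $2Z$. The function $\psi$ has Lipschitz constant 2. Apply the contraction inequality for random signs [5] separately to the two members of the pairs, and then the Cauchy–Schwarz inequality. The conditional mean of $Y$ is at most

$$2Z+4\sqrt{2qZ}\le35q .$$

Moreover, $Y$ is a supremum of linear forms in the signs, whose coefficient vectors have squared norm at most $40q$. By the Efron–Stein inequality its conditional variance is at most $160q$. So $Y\ge38q$ has conditional probability at most $18/q$.

If some $v$ violates the lemma, multiply it by a factor in $(0,1)$ so that $\sum_{j>2k}\psi(v_j)=40q$. The resulting vector shows that $Y\ge40q-2q=38q$. ∎

We come to the main step, which makes no reference to ridge regression.

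**Proposition 2.** Let $1\le D\le cn$. With probability at least $1-C/D$, the following holds simultaneously for all $\kappa\in\mathbb R$, $\tau>0$ and $r\in\mathbb R^n$. If

$$N_\tau(K-\kappa I)\le D,\qquad\|r-\varepsilon\|^2\le D,\qquad\|(K-\kappa I)r/\tau-g\|^2\le D, \tag{4.3}$$

then $b=X^Tr/\tau$ satisfies $\mathbb E_0\psi(x_0^Tb-g_0)\le CD/n$.

*Proof.* By taking $c$ small we may assume $n\ge20$. Let $\mathcal F_\tau$ be the event that $N_\tau(K-\kappa I)\le D$ for some $\kappa$. These events increase with $\tau$, and their probabilities tend to 1. Fix any $\tau_0$ with $\Pr(\mathcal F_{\tau_0})>1/D$. In Steps 1–3 we prove the assertion for $\tau\ge\tau_0/2$, with constants independent of $\tau_0$.

*Step 1: a nonrandom shift.* Split the sample into its first $\lfloor n/2\rfloor$ and last $\lceil n/2\rceil$ cases, with Gram matrices $K_1$ and $K_2$. There is a value of the first half given which $\mathcal F_{\tau_0}$ has probability greater than $1/D$. Fix this value. By Lemma 2 we can choose a number $\kappa_0$ with $N_{\tau_0}(K_1-\kappa_0I)\le D$.

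Suppose that $\mathcal F_{\tau_0}$ occurs, with shift $\kappa$. By (4.2), the matrix $(\kappa-\kappa_0)I$ has effective rank at most $8D$ in dimension $\lfloor n/2\rfloor$, and hence at most $16D$ in dimension $\lceil n/2\rceil$. Another use of (4.2) gives $N_{\tau_0}(K_2-\kappa_0I)\le68D$. The halves are independent, so

$$\Pr\{N_{\tau_0}(K_2-\kappa_0I)\le68D\}>1/D .$$

If the mean $\mu$ of this variable exceeded $136D$, then Lemma 2 and Chebyshev's inequality would bound the probability by $16/\mu<1/D$. Hence $\mu\le136D$. From now on $\kappa_0$ is a constant, and the whole sample is random again.

*Step 2: an enlarged sample.* Add $k=\lfloor n/3\rfloor$ independent cases. Let $K^+$ and $g^+$ be the Gram matrix and mean vector of all $n+k$ cases. Divide these cases into at most eight groups of size at most $n/4$. Any two groups together have at most $n/2$ members. By Step 1 and Lemma 2, every block of $K^+-\kappa_0I$ has expected effective rank at most $136D$. By (4.2) and Lemma 2,

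$$N_{\tau_0}(K^+-\kappa_0I)\le CD \tag{4.4}$$

with probability at least $1-C/D$.

On this event, split the spectral decomposition as $K^+-\kappa_0I=G+H$, where $G$ carries the eigenvalues of absolute value greater than $\tau_0$. Then

$$\operatorname{rank}G\le CD,\qquad\|H\|\le\tau_0,\qquad\|H\|_F^2\le CD\tau_0^2 .$$

Let $\mathcal S$ be the span of $g^+$ and the range of $G$. Put $\mathcal S=\{0\}$ if (4.4) fails. Since $\kappa_0$ and $\tau_0$ are constants, the law of $\mathcal S$ is invariant under permutations.

Pad $\varepsilon$ and $r$ with $k$ zeros to obtain $\varepsilon^+$ and $r^+$. Given the enlarged design, $\|H\varepsilon^+\|^2$ has mean at most $\|H\|_F^2$. By Whittle's inequality its variance is at most $C\|H^2\|_F^2\le CD\tau_0^4$. So outside a further event of probability $C/D$,

$$\|H\varepsilon^+\|^2\le CD\tau_0^2,\qquad\|\varepsilon\|^2\le2n .$$

*Step 3: the error at the added cases.* Let $(\kappa,\tau,r)$ satisfy (4.3), with $\tau\ge\tau_0/2$. By (4.2) and (4.4), $N_\tau((\kappa-\kappa_0)I_n)\le CD$. For small $c$ this gives $(\kappa-\kappa_0)^2/\tau^2\le CD/n$. Also $\|r\|^2\le Cn$. Consider the vector

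$$f=(K^+-\kappa_0I)r^+/\tau-g^+ .$$

For $i>n$ its coordinates are the prediction errors $x_i^Tb-g_i$. Its first $n$ coordinates form the vector

$$(K-\kappa I)r/\tau-g+(\kappa-\kappa_0)r/\tau,$$

whose squared norm is at most $CD$. Moreover $f=v+Hr^+/\tau$, where $v=Gr^+/\tau-g^+$ lies in $\mathcal S$ and

$$\|Hr^+\|/\tau\le\big(\|H\varepsilon^+\|+\tau_0\|r-\varepsilon\|\big)/\tau\le C\sqrt D .$$

Thus $\sum_{i\le n}v_i^2\le CD$. Apply Lemma 3, with $q=CD$, to the restriction of $\mathcal S$ to the first $3k$ and the last $k$ coordinates. Use also $\psi(s+t)\le2\psi(s)+2t^2$. With probability at least $1-C/D$, all the triples under consideration satisfy

$$\sum_{i>n}\psi(x_i^Tb-g_i)\le C_1D, \tag{4.5}$$

where we may take $C_1\ge4$.

Suppose that the original sample admits such a triple with $k\,\mathbb E_0\psi(x_0^Tb-g_0)>2C_1D$. Given that sample, the sum in (4.5) for this triple has mean greater than $2C_1D$, and variance at most its mean. So (4.5) fails with conditional probability at least $\frac12$. Such samples therefore have probability at most $2C/D$, as required.

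*Step 4: small $\tau$.* Let $\tau_*=\inf\{\tau>0:\Pr(\mathcal F_\tau)>1/D\}$. If $\tau_*=0$, let $\tau_0$ decrease to 0. The events on which the assertion fails for some $\tau\ge\tau_0/2$ increase, and the bound passes to their union. If $\tau_*>0$, take $\tau_0=3\tau_*/2$. A triple satisfying (4.3) with $\tau<\tau_0/2$ can then exist only on $\mathcal F_{3\tau_*/4}$, which has probability at most $1/D$. ∎

## 5. Properties of the GCV Estimate at a New Case

**Theorem 1.** Under Assumption A there is a constant $C$, depending only on $B$, with the following property. For every $n$, every law of $(x_i,g_i)$ and every $0<\delta<1$, with probability at least $1-\delta$,

$$L(\lambda)\le C\max\Big\{V(\lambda)-\frac1n\|\varepsilon\|^2,\ \frac{\sigma^2}{\delta^2n}\Big\}\qquad\text{for all }0\le\lambda\le\infty . \tag{5.1}$$

*Proof.* Take $\sigma=1$. For $0<\lambda<\infty$ let $\tau,\kappa,r$ be as in Section 2. The eigenvalues of $(K-\kappa I)/\tau$ are $1/m_j-1$, so

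$$N_\tau(K-\kappa I)=\sum_j\frac{(1-m_j)^2}{(1-m_j)^2+m_j^2}\le2\sum_j\min\{1,(m_j-1)^2\}.$$

Together with (2.6), this shows that the conclusion of Proposition 1 implies (4.3), with $CD$ in place of $D$. Hence for $1\le D\le cn$, with probability at least $1-C/\sqrt D$,

$$nV(\lambda)-\|\varepsilon\|^2\le D\quad\text{implies}\quad nL(\lambda)\le CD,\qquad0<\lambda<\infty .$$

For $D>cn$ the implication is trivial, since $L\le1$.

Use it for $D=2^jC_1/\delta^2$, $j=0,1,\dots$, with $C_1$ so large that the exceptional probabilities sum to at most $\delta$. For each $\lambda$, take the least such $D$ that is at least $nV(\lambda)-\|\varepsilon\|^2$. This gives (5.1) on $(0,\infty)$. Both sides are continuous on $[0,\infty]$, the left side by dominated convergence. ∎

**Theorem 2.** Under Assumption A, let $\hat\lambda$ be any minimizer of $V$ on $[0,\infty]$. For every $n$, every law of $(x_i,g_i)$ and every $0<\delta<1$, with probability at least $1-\delta$,

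$$L(\hat\lambda)\le C\Big[\min\{\sigma^2,R^*\}+\frac{\sigma^2}{\delta^2n}\Big]\le 2C\Big[\inf_\lambda ET(\lambda)+\frac{\sigma^2}{\delta^2n}\Big]. \tag{5.2}$$

*Proof.* The second inequality is (2.4). For the first, take $\sigma=1$, condition on the design, and put $\rho=R^*+C_1/(\delta^2n)$. Since $L\le1$, we may assume $\rho\le1/16$. Choose $\lambda_0$ with $R(\lambda_0)\le\rho$.

The matrix $M_0=M(\lambda_0)$ may have large eigenvalues, so we pass to $\lambda_1=\lambda_0+\tau(\lambda_0)/n$. Put $M_1=M(\lambda_1)$. The matrix $Q=2M_0(I+M_0)^{-1}$ equals $vM_1$ for some $v>0$. For $m>0$,

$$\frac{2m}{1+m}\le2\min\{1,m\},\qquad\Big|\frac{2m}{1+m}-1\Big|\le|m-1| .$$

So (2.3) gives $v^2R(\lambda_1)+(v-1)^2\le4\rho\le\frac14$. Hence $v\ge\frac12$, $R(\lambda_1)\le16\rho$ and $\|M_1\|\le4$. The variable

$$nV(\lambda_1)-\|\varepsilon\|^2=\|M_1g\|^2+2\varepsilon^TM_1^2g+\varepsilon^T(M_1^2-I)\varepsilon$$

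has mean at most $16n\rho$. Its variance is at most $C(\|M_1^2g\|^2+\|M_1^2-I\|_F^2)\le Cn\rho$. It therefore exceeds $17n\rho$ with probability at most $C/(n\rho)$, which is at most $\delta/2$ if $C_1$ is large. Since $V(\hat\lambda)\le V(\lambda_1)$, the result follows from Theorem 1 with $\delta/2$. ∎

*Remark.* The cap can be removed in two common situations.

1. If $|g_0|\le b$ and the predictions are clipped to $[-b,b]$, their ordinary mean square error is at most $\max\{1,4b^2/\sigma^2\}L$.
2. Suppose that every variable $f=x_0^T\beta-g_0$ satisfies $\mathbb Ef^4\le B'(\mathbb Ef^2)^2<\infty$. The Paley–Zygmund inequality gives $\Pr(f^2\ge\frac12\mathbb Ef^2)\ge1/(4B')$. So the mean square error without clipping is at most $8B'L$, as soon as $L<\sigma^2/(4B')$.

We next express the bound in terms of the population. Suppose that $\mathbb E\|x_0\|^2$ and $\mathbb Eg_0^2$ are finite. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\mathbb Ex_0x_0^T$, and let $\tilde x_0$ be $x_0$ with its components along the first $q$ eigenvectors removed. Put

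$$\Phi(\lambda)=\min_b\big\{\mathbb E(x_0^Tb-g_0)^2+\lambda\|b\|^2\big\},\qquad\Phi_0(\lambda)=\mathbb E(x_0^Tb_\lambda-g_0)^2,$$

where $b_\lambda$ is the minimizer.

**Corollary.** Under Assumption A and these two moment conditions, fix $\lambda>0$. Let $\rho$ be either

$$\Phi(\lambda)+\frac{\sigma^2}n\sum_j\frac{t_j}{t_j+\lambda} \tag{5.3}$$

or, for any $q$ with $\sum_{j>q}t_j\le n\lambda$,

$$\Phi(\lambda)+\sigma^2\Big[\frac qn+\frac{\sum_{j>q}t_j^2}{n\lambda^2}+\frac{\operatorname{Var}\|\tilde x_0\|^2}{(n\lambda)^2}\Big]. \tag{5.4}$$

Then $L(\hat\lambda)\le C[\rho/\delta+\sigma^2/(\delta^2n)]$ with probability at least $1-\delta$. If $\|x_0\|^2\le n\lambda$ almost surely, $\Phi$ may be replaced by $\Phi_0$.

*Remark.* Expression (5.3) is the familiar bound for a ridge parameter fixed in advance [7,16]. At $n\lambda=\sum_{j>q}t_j$, the first two terms in the bracket of (5.4) are the variance terms found by Bartlett, Long, Lugosi and Tsigler [4] for interpolation with sub-Gaussian predictors. The idea that many small components act as a multiple of the identity comes from that literature; see also [22], and [26] for related one-sided bounds with Gaussian predictors. Here GCV attains both bounds, in the capped loss, without knowledge of $q$, $\lambda$ or $\sigma$.

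*Proof.* By Theorem 2 and Markov's inequality, it suffices to show that $\mathbb E\min\{\sigma^2,R^*\}\le C\rho$. First,

$$\|(I-A)g\|^2\le g^T(I-A)g=\min_b\{\|g-Xb\|^2+n\lambda\|b\|^2\},$$

whose mean is at most $n\Phi(\lambda)$. By concavity, $\mathbb E\operatorname{Tr}A^2\le\mathbb E\operatorname{Tr}A\le\sum t_j/(t_j+\lambda)$. With (2.4) this settles (5.3).

For (5.4), put $\kappa=\sum_{j>q}t_j$ and apply (2.3) to $Q=(n\lambda+\kappa)(K+n\lambda I)^{-1}$. We have $\|Qg\|\le2\|(I-A)g\|$. Let $\tilde K$ be the Gram matrix of the $\tilde x_i$, so that $K-\tilde K$ has rank at most $q$. Since $\kappa\le n\lambda$, (4.1) gives

$$\|Q-I\|_F^2=\sum_j\Big(\frac{d_j-\kappa}{d_j+n\lambda}\Big)^2\le\sum_j\min\Big\{1,\frac{(d_j-\kappa)^2}{(n\lambda)^2}\Big\}\le q+\frac{\|\tilde K-\kappa I\|_F^2}{(n\lambda)^2}.$$

Finally, $\mathbb E\|\tilde K-\kappa I\|_F^2=n(n-1)\sum_{j>q}t_j^2+n\operatorname{Var}\|\tilde x_0\|^2$.

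For the last assertion, put $w=g-Xb_\lambda$ and $b'=b_\lambda-X^Tw/(n\lambda)$. The normal equations for $b_\lambda$ give $\mathbb Eb'=0$, so

$$\mathbb E\|b'\|^2\le\frac{\mathbb E(\|x_1\|^2w_1^2)}{n\lambda^2}\le\frac{\Phi_0(\lambda)}\lambda .$$

Now $(I-A)g=w+(I-A)Xb'$ and $\|(I-A)X\|^2\le n\lambda/4$. Therefore $\mathbb E\|(I-A)g\|^2\le\frac52n\Phi_0(\lambda)$. ∎

**Example 1.** Let $g_i=x_i^T\beta$, with $\mathbb E\|x_0\|^2\le k_1$ and $\|\beta\|^2\le k_2$. This is the random design form of Example 2 of [9], without its assumption on the eigenvalues. Expression (5.3) is at most $\lambda k_2+\sigma^2k_1/(n\lambda)$. Hence

$$L(\hat\lambda)=O_p\big(\sigma\sqrt{k_1k_2/n}+\sigma^2/n\big)$$

uniformly over all such laws.

Similarly, let the law be fixed, with $\mathbb E\|x_0\|^2<\infty$, and let $g_0$ be any mean square limit of linear functions of $x_0$. Then $\Phi(\lambda)\to0$ as $\lambda\to0$, and so $L(\hat\lambda)\to0$ in probability.

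**Example 2.** Let $\sigma$ be fixed, $\|x_0\|\le1$ and $t_j\le j^{-\alpha}$, where $\alpha>1$. In the basis of eigenvectors let $g_0=\sum_jc_jx_{0j}/\sqrt{t_j}$, where $\sum c_j^2t_j^{-2\nu}\le1$ and $0<\nu\le1$. Then

$$\Phi(\lambda)=\sum_j\frac{\lambda c_j^2}{t_j+\lambda}\le\lambda^{2\nu}\quad(\nu\le\tfrac12),\qquad\Phi_0(\lambda)=\sum_j\frac{\lambda^2c_j^2}{(t_j+\lambda)^2}\le\lambda^{2\nu}\quad(\nu\le1).$$

The sum in (5.3) is $O(\lambda^{-1/\alpha})$. Take $\lambda=n^{-\alpha/(2\nu\alpha+1)}$, and note that $n\lambda\ge1$ when $\nu>\frac12$. We obtain

$$L(\hat\lambda)=O_p\big(n^{-2\nu\alpha/(2\nu\alpha+1)}\big).$$

For $\nu>\frac12$ this is the rate that Caponnetto and De Vito [7] obtain by choosing $\lambda$ from $\nu$ and $\alpha$, and show to be minimax for squared error.

**Example 3.** The conclusion of Theorem 2 is false for $T(\hat\lambda)$. The mechanism is that of Li's example [13]. Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$. Take standard normal errors, $g_i=1$ and $x_i=e_0+2e_{J_i}$, with $J_i$ uniform on $\{1,\dots,n^3\}$. With probability tending to 1 the $J_i$ are distinct, and then $K=\mathbf 1\mathbf 1^T+4I$. Put $Z=n\bar y^2$, $S=\|y\|^2-Z$ and $u=(4+n\lambda)/(n+4+n\lambda)$. Then

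$$V=\frac{n(u^2Z+S)}{(u+n-1)^2},$$

whose derivative in $u$ has the sign of $(n-1)uZ-S$. Now $u\ge4/(n+4)$, while $Z/n$ and $S/n$ tend to 1. So $\hat\lambda=0$ with probability tending to 1, and $T(\hat\lambda)\to1$.

On the other hand $ET(n^{-1/2})\le18/n$. The inefficiency $T(\hat\lambda)/\min T$ therefore grows at least like $n$. Nevertheless Theorem 2 gives $L(\hat\lambda)=O_p(1/n)$. Indeed, the interpolating estimate predicts $n\bar y/(n+4)$ at every unseen value of $J$.

## 6. GCV in Choosing Among Subsets and Kernels

It was suggested in [9] that $V$ can also compare ridge estimates built on different sets of predictors. Suppose that $J$ subsets, or $J$ kernels, are specified in advance. Let Assumption A hold given $g_i$ and all the predictors. Choose the candidate and its ridge parameter by minimizing $V$ jointly. Then, with probability at least $1-\delta$, the capped error of the chosen estimate is at most

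$$C\Big[\min_{1\le j\le J}R_j^*+\frac{\sigma^2J^2}{\delta^2n}\Big],$$

where $R_j^*$ is $R^*$ for candidate $j$.

To see this, apply Theorem 1 to each candidate with $\delta/(2J)$. This is legitimate because $g_i$ was not required to be a function of $x_i$. The term $\frac1n\|\varepsilon\|^2$ is common to all the candidates. The proof of Theorem 2, applied to the candidate with the smallest $R_j^*$, bounds the joint minimum of $V$.

## 7. Three Counterexamples

The errors are normal in these examples, and limits are in probability.

**Example 4.** *The benchmark $R^*$ cannot be replaced by $\min L$.* Let $\sigma=1$ and $g_i=\frac12$. With equal probabilities let $x_i$ be $e_0$ or $e_0+n^3e_{J_i}$, with $J_i$ as in Example 3. Let $n_0$ be the number of cases of the first kind.

When the $J_i$ are distinct, $K$ has $n-n_0$ eigenvalues at least $n^6$. It also has a null space of dimension $n_0-1$, orthogonal to $g$. So for $n\lambda\le n^2$,

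$$V(\lambda)\ge\frac{n\chi^2_{n_0-1}}{(n_0+1)^2}\to2,$$

whereas $V(\infty)\to\frac54$. Hence $n\hat\lambda>n^2$ with probability tending to 1. The coefficient of $e_0$ in $\hat\beta(\hat\lambda)$ is then at most $\sqrt n\|y\|/n^2$ in absolute value, and so $L(\hat\lambda)\to\frac14$.

At $\lambda=0$ this coefficient is the mean response among the cases of the first kind, so $L(0)=O_p(1/n)$. Thus $V(0)$ does not estimate $\sigma^2+L(0)$. The penalty for unequal weights in (2.5) is a real feature of GCV.

**Example 5.** *A common variance is needed.* Let $g_i=0$, so that $T(\infty)=0$. With probability $\frac12$ let $x_i=0$, with error variance $0.01$. Otherwise let $x_i=e_{J_i}$, with $J_i$ uniform on $\{1,\dots,n\}$ and error variance 1. Counting the occupied cells gives

$$V(0)\to\frac{0.005+e^{-1/2}-\frac12}{e^{-1}}<0.31 .$$

For $n\lambda\ge10$ we have $(I-A)^2\succeq I-K/5$, so

$$V(\lambda)\ge\tfrac1n\big(\|y\|^2-y^TKy/5\big)\to0.405 .$$

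Thus $n\hat\lambda<10$ with probability tending to 1. A fraction tending to $\frac12e^{-1/2}$ of the cells contain exactly one case $i$. The prediction in such a cell is at least $|y_i|/11$ in absolute value. The error at a new case, capped at 1, therefore stays bounded away from 0.

**Example 6.** *The order $\delta^{-2}$ is sharp.* The cause is the occasional minimum of $V$ near 0, studied for splines by Wahba and Wang [23]. Let $\sigma=1$ and $g_i=0$, so that $R^*=0$. Let $x_i$ be standard normal in $\mathbb R^{n-1}$. In the notation of Section 3, $d_1=0<d_2$ and $V(0)=nz_1^2$. With probability tending to 1,

$$d_n\le5n,\qquad\sum_{j\ge2}z_j^2\ge n/2,\qquad\|X^Ty\|\ge n/2 .$$

These events are independent of the event $nz_1^2<\frac18$, which has probability of order $n^{-1/2}$.

Suppose that all four occur. For $n\lambda\ge d_n$ we have $V(\lambda)\ge\|y\|^2/(4n)\ge\frac18>V(0)$. Hence $n\hat\lambda<d_n$, and

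$$\|\hat\beta(\hat\lambda)\|\ge\frac{\|X^Ty\|}{2d_n}\ge\frac1{20}.$$

So $L(\hat\lambda)\ge c$ with probability at least $cn^{-1/2}$. Taking $\delta$ to be half of this lower bound shows that $\delta^{-2}$ in (5.2) cannot be replaced by any function that is $o(\delta^{-2})$ as $\delta\to0$.
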